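# Estimation over Arbitrary Classes of Discrete Distributions with Score and Snap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a discrete distribution known to lie in a given class, such as the relabelings of a template by a permutation group. A Score and Snap estimator lets each candidate assign a score to each symbol, and returns the candidate with the largest total score on the sample. Maximum likelihood and Sort and Snap are examples. We prove that for every class and all $n<N$, suitable scores give a squared Hellinger risk with $N$ samples of at most $8N/(N-n)$ times the minimax Kullback-Leibler risk with $n$ samples, up to an arbitrarily small additive term. Nothing is assumed about entropy, likelihood ratios or alphabet size. For relabelings of a template, a perceptron run on simulated data learns scores with the same guarantee. Near-optimal estimation therefore reduces to linear optimization over the group, even where maximum likelihood is inconsistent. We also show that the Kullback-Leibler benchmark cannot be replaced by a Hellinger or $L_1$ benchmark, and that the factor $N/(N-n)$ in our main inequality is tight up to a logarithm.

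## 1 INTRODUCTION

Much is often known about a distribution on a large alphabet $[k]$ before any data arrive. Word frequencies, for instance, may follow a known Zipfian law in an unknown order. Jacobs et al. (2025) exploit this with Sort and Snap, which ranks the symbols by their counts and gives them the known probabilities in that order. In part of the parameter range its error is exponentially small, while that of the empirical proportions is polynomial. They ask how widely the idea of snapping to a member of a known class applies, and whether parameters such as the Zipfian exponent can be estimated along the way.

Language data quickly lead beyond sorting. Suppose we know the table of bigram probabilities of a language, but its tokens have been renamed. The candidates then form an orbit
$$\mathcal P=\{gp_0:g\in G\},$$
where $p_0$ is a template and the group $G$ permutes both tokens of a bigram together. Can choosing the best fitting candidate be as good as any other procedure? What should "best fitting" mean when most symbols are never seen? Can the right criterion be found efficiently? We answer the first two questions for every class $\mathcal P$, and reduce the third to linear optimization for every orbit.

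**Prior Work** Rules that maximize an additive score are called minimum contrast estimators. With the usual contrasts they can be suboptimal on large classes (Birgé and Massart, 1993), and Kur et al. (2023) trace this failure to bias for least squares on convex classes. General remedies use tests, sieves, code lengths or mixtures (Birgé, 1983; Barron and Cover, 1991; Yang and Barron, 1999; Zhang, 2006; Baraud et al., 2017). Their guarantees are stated through an entropy, a prior mass or a dimension, and match the minimax rate under further conditions. They do not in general capture exponential rates or sharp sample size thresholds. We instead compare directly with the minimax risk, whatever its value.

On an orbit, the minimax estimator under Kullback-Leibler (KL) loss is the posterior mean. For the full symmetric group this is the permutation invariant oracle (Greenshtein and Ritov, 2009), whose KL risk is the benchmark of competitive estimation (Orlitsky and Suresh, 2015; Han et al., 2025). Valiant and Valiant (2016) study the $L_1$ analogue. Computing this oracle requires a sum over the group. For the symmetric group the sum is a permanent and can be approximated (see Chen et al., 2026), but those methods are specific to matchings.

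We borrow several tools. Our objective (1) is the structured hinge loss (Tsochantaridis et al., 2005), and is also an offset empirical process (Liang et al., 2015). Our training rule is the structured perceptron (Collins, 2002). We use its classical norm bound (Novikoff, 1962) and the resulting moment matching (Gelfand et al., 2010). Controlling a data-dependent choice by mutual information appears in Russo and Zou (2016) and Liu (2025), and averaging the chain rule over added observations appears in Montanari (2008).

**Our Contributions** First, we prove that every class has an additive score whose maximizer competes with the KL minimax risk (Theorem 4.1). An extra fraction $\epsilon$ of samples gives a factor $O(1/\epsilon)$. The bound is multiplicative, so it covers polynomial and exponential rates alike.

Second, on any orbit such a score can be learned without computing a posterior (Theorem 4.3). This reflects a general principle: an estimator is near optimal as soon as its joint law with *one* randomly chosen sample point is the same as that of the truth (Theorem 4.4).

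Third, we show that the form of the result is essentially forced (Theorem 4.5). Scores cannot depend on the candidate's probabilities alone, the benchmark cannot be Hellinger or $L_1$, and the dependence on $\epsilon$ in our main inequality is nearly tight.

## 2 NOTATION AND DEFINITIONS

Let $\mathcal S_k$ be the probability simplex on $[k]$ and let $\mathcal P\subseteq\mathcal S_k$ be nonempty. We observe $Y_1,\dots,Y_N\overset{iid}{\sim}p\in\mathcal P$. We write $Y^j=(Y_1,\dots,Y_j)$, and $\bar p_N$ for the empirical proportions. Logarithms are natural. Define
$$H^2(u,v)=\sum_x\Big(\sqrt{u(x)}-\sqrt{v(x)}\Big)^2,\qquad KL(u,v)=\sum_xu(x)\log\frac{u(x)}{v(x)}.$$
Then $H$ is a metric, $H^2\le KL$, and $H^2(u,v)\le\|u-v\|_1\le2H(u,v)$. The minimax risks are
$$R_H(n)=\inf_q\sup_{p\in\mathcal P}\mathbb E_pH^2(p,q(Y^n)),\qquad R_{KL}(n)=\inf_q\sup_{p\in\mathcal P}\mathbb E_pKL(p,q(Y^n)),$$
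where $q$ ranges over all estimators with values in $\mathcal S_k$. Mixing $q$ with the uniform distribution at weight $\delta\le1/2$ raises its KL risk by at most $2\delta$. Thus $R_{KL}$ is also the infimum over strictly positive estimators.

A group $G$ of permutations of $[k]$ acts on vectors by $(gv)(x)=v(g^{-1}x)$. An estimator is *equivariant* if relabeling its sample by $g$ relabels its output by $g$. We say $\mathcal P$ has *ratio* $\kappa$ if $u(x)\le\kappa v(x)$ for all $u,v\in\mathcal P$ and all $x$.

## 3 SCORE AND SNAP ESTIMATORS

A *score* is a bounded map $u\mapsto\Psi_u$ from $\mathcal P$ to $\mathbb R^k$. The ***Score and Snap*** estimator is
$$\hat p\in\arg\max_{u\in\mathcal P}\langle\Psi_u,\bar p_N\rangle .$$
If the maximum is not attained, we take an arbitrarily accurate approximate maximizer. A score is equivariant if $\Psi_{gu}=g\Psi_u$. On an orbit, such a score is specified by a single vector. Sort and Snap is the case of the full symmetric group with $\Psi_u=\log u$.

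We measure the quality of a score by
$$L_p(\Psi)=\mathbb E_p\sup_{u\in\mathcal P}\Big[H^2(u,p)+\langle\Psi_u-\Psi_p,\bar p_N\rangle\Big],\qquad\Gamma_N=\inf_\Psi\sup_{p\in\mathcal P}L_p(\Psi).\tag{1}$$
The function $L_p$ is convex. Since $\hat p$ scores at least as well as $p$, we have $\mathbb E_pH^2(\hat p,p)\le L_p(\Psi)$, up to the accuracy of the maximization.

Let $q$ be a strictly positive *pilot* estimator that uses $n<N$ samples. Define
$$\psi_u(x)=\mathbb E_{C\sim u^{\otimes n}}\log q(C)(x).\tag{2}$$
This is the average log probability that the pilot gives to $x$ when trained on data from $u$. For a penalty $D:\mathcal P\to\mathbb R$, the ***Predictive Score*** is
$$\Psi_u(x)=\frac{4(N+n)\,\psi_u(x)-8D(u)}{N-n}.\tag{3}$$

On an orbit we can do without the pilot. Suppose a solver $\mathcal O(w,y)$ returns some $g\in G$ maximizing $\langle gw,y\rangle$. To make it equivariant, draw a fresh uniform $h\in G$ at each call and put $\mathrm{Snap}(w,y)=h^{-1}\mathcal O(w,hy)$. The ***Learned Score and Snap*** estimator proceeds as follows.

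1. Set $w_1=0$.
2. For $t=1,\dots,T$, simulate the empirical proportions $y_t$ of $N$ samples from $p_0$. Set $g_t=\mathrm{Snap}(w_t,y_t)$ and $w_{t+1}=w_t+y_t-g_t^{-1}y_t$.
3. Draw $t^*$ uniformly from $[T]$ and return $\hat p=\mathrm{Snap}(w_{t^*},\bar p_N)\,p_0$.

## 4 ERROR BOUNDS

We state the results here, explain the main ideas in Section 5, and give complete proofs in the appendices.

**Theorem 4.1** (Score and Snap for Every Class). *For every $\mathcal P\subseteq\mathcal S_k$ and all integers $1\le n<N$,*
$$R_H(N)\ \le\ \Gamma_N\ \le\ \frac{8N}{N-n}\,R_{KL}(n).\tag{4}$$
*More precisely, suppose the pilot $q$ has KL risk at most $r$ throughout $\mathcal P$, and let $\tau>0$. There is a bounded penalty $D$ such that the score (3) satisfies*
$$\sup_{p\in\mathcal P}L_p(\Psi)\le\frac{8N}{N-n}\,r+\tau .$$
*If $\mathcal P$ is an orbit and $q$ is equivariant, this holds with $D=0$ and $\tau=0$.*

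The two minimax risks in (4) differ by at most a logarithmic factor, which gives the following.

**Corollary 4.2** (Hellinger Loss on Both Sides). *For every class,*
$$\Gamma_N\le\frac{16N}{N-n}\,R_H(n)\Big(2+\log\frac{2k}{R_H(n)}\Big),$$
*where the right side is read as $0$ if $R_H(n)=0$. If $\mathcal P$ has ratio $\kappa$, then*
$$R_H(N)\le\Gamma_N\le32(2+\log\kappa)\,\frac N{N-n}\,R_H(n).$$

Consider a sequence of classes with bounded ratio, and fix $\epsilon>0$. If any estimator is uniformly consistent in $L_1$ with $n$ samples, then Score and Snap is too with $\lceil(1+\epsilon)n\rceil$ samples. It therefore attains the sample size threshold for consistency, including the leading constant.

**Learned Score And Snap Bounds** The next guarantee holds for all $n$ at once, because the algorithm never uses $n$.

**Theorem 4.3** (Estimation Reduces to Optimization). *Let $\mathcal P$ be any orbit, $0<\delta\le1/2$, and $T\ge2k\delta^{-2}\log^2(k/\delta)$. Then Learned Score and Snap satisfies*
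$$\sup_{p\in\mathcal P}\mathbb E_pH^2(\hat p,p)\le\min_{1\le n<N}\frac{8N}{N-n}\big(R_{KL}(n)+3\delta\big).$$

The solver is called $T+1$ times, and only the last call involves real data. The principle behind this theorem needs no group.

**Theorem 4.4** (Calibration Suffices). *Let $P$ be drawn from a finitely supported prior on $\mathcal S_k$, and let $Y_1,\dots,Y_N$ be iid from $P$. Let $U$ be a random distribution, arbitrarily dependent on these variables, and let $I$ be an independent uniform index in $[N]$. If $(U,Y_I)$ has the same law as $(P,Y_1)$, then for all $1\le n<N$,*
$$\mathbb EH^2(U,P)\le\frac{8N}{N-n}\,\inf_q\mathbb E\,KL(P,q(Y^n)).$$

A posterior draw has the correct joint law with the entire sample. Theorem 4.4 asks for this with only one sample point.

**Lower Bounds** The last theorem rules out three natural strengthenings.

**Theorem 4.5** (Limits of Snapping).

*(a) For every sufficiently large $N$ there is an orbit with ratio $2$ and $\Gamma_N\le16e^{-\lfloor N/2\rfloor/72}$ on which the following holds. For every real function $F$, the minimizer of $\sum_xF(\bar p_N(x),u(x))$ over $u\in\mathcal P$, with ties broken uniformly, has squared Hellinger risk at least $0.03$.*

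*(b) For every integer $A\ge1$ and $0<\delta<1$ there are an orbit and an $n$ with $R_H(n)\le\delta$ for which the following holds at $N=An$. With probability at least $1-\delta$, every equivariant score has a maximizer $u$ with $H^2(u,p)\ge1-\delta$. In particular, $\Gamma_N\ge(1-\delta)^2$.*

*(c) There is an absolute constant $c>0$ such that for every $0<\epsilon\le1/4$, some orbit and some $n$ satisfy*
$$\Gamma_{\lceil(1+\epsilon)n\rceil}\ge\frac{c}{\epsilon\log(1/\epsilon)}\,R_{KL}(n)>0 .$$

Part (a) covers maximum likelihood and minimum $L_1$, $L_2$, Hellinger and chi-squared distance. All are inconsistent on an orbit where Score and Snap has exponentially small risk. Since $H^2\le\|\cdot\|_1\le2H$, part (b) also rules out a version of (4) with $L_1$ loss on both sides.

## 5 PROOF SKETCHES

### 5.1 Why The Likelihood Is The Wrong Score

A candidate may have details that no sample of size $N$ could reveal. The likelihood rewards the candidate for placing those details on the observed symbols, and this reward can outweigh the real evidence. Theorem 4.5(a) is built on this effect. The score (2) rewards only those features of $u$ that the pilot would learn from a sample drawn from $u$.

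### 5.2 Why The Predictive Score Does Not Overfit

Take an orbit with the uniform prior. Let $U$ be the snapped estimate, draw $n$ artificial samples $C$ from $U$, and put $Q=q(C)$. Because $U$ scores at least as well as the truth, $Q$ predicts each real sample point with excess log loss at most $r$.

By symmetry $U$ is uniform on the orbit. So $C$ carries no more information about the real data than $n$ samples carry about their source. Predicting $Y_1,\dots,Y_n$ that well uses up all but $nr$ of this information. Hence $C$ says little that is new about the remaining $N-n$ points, which act as a holdout set. Since $Q$ also predicts them well, it is close to the truth. Finally, $Q$ is close to $U$ by the choice of pilot.

### 5.3 Why Training Works

The perceptron's weights grow only like $\sqrt T$, so its average update tends to zero. Its output then ties with the truth, on average, under every fixed score. This includes the predictive score, which the algorithm never computes.

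## 6 EXAMPLES

**Zipfian laws with unknown exponent.** Let $\mathcal P$ contain all relabelings of the $s$-Zipfian laws on $[k]$, for $s$ in any given set. By Lemma A.2 the score can be taken equivariant, so it consists of one vector for each $s$. The exponent is chosen by maximizing a linear function of the sorted counts, and the estimator obeys Theorem 4.1.

After the exponent is chosen, assigning its probabilities in the order of the counts can only reduce the Hellinger risk. To see this, put the uniform prior on the relabelings of the true law. Pairing each relabeling with its transposition at $x,x'$ shows that the posterior means of $\sqrt{p(x)}$ are ordered like the counts. The rearrangement inequality then gives the claim. The result is an adaptive Sort and Snap estimator that competes with the KL minimax risk of the whole family.

**Matching sources to known profiles.** Suppose each observation is a pair (source, word). The word distributions of $m$ sources are known, but the names of the sources are permuted. The solver is a linear assignment algorithm, so Theorem 4.3 gives an estimator running in time polynomial in $k$, $N$ and $1/\delta$. No condition on the word distributions is required.

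**Bigram tables.** For renamed tokens, the solver handles a quadratic assignment problem, which is hard in the worst case. However, the proof of Theorem 4.3 uses only that each training call returns a relabeling scoring at least as well as the planted one. A solver with this weaker property gives the same guarantee.

## 7 DISCUSSION AND OPEN PROBLEMS

Snapping applies to every class of discrete distributions once the score is chosen correctly. Our guarantee compares Hellinger risk with KL risk, and Theorem 4.5(b) shows that some such mismatch is unavoidable for equivariant scores. In particular, we do not determine $L_1$ minimax rates for Zipfian classes.

Two questions remain. *For which groups is snapping within a constant factor of minimax in $L_1$, for every template?* Also, the training time in Theorem 4.3 is polynomial in $1/\delta$, so it does not reach exponentially small risk efficiently. *Can a score with a purely multiplicative guarantee be learned with polynomially many calls to the solver?*

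## A PERFORMANCE OF SCORE AND SNAP

### A.1 The information inequality

Write $\mathrm{Ent}$ for Shannon entropy and $I(\cdot\,;\cdot)$ for mutual information. The KL risk of the pilot at $u$ is
$$\rho(u)=\mathbb E_{C\sim u^{\otimes n}}KL(u,q(C))=-\langle\psi_u,u\rangle-\mathrm{Ent}(u).\tag{5}$$

**Lemma A.1.** *Let $P$ and $U$ be random distributions on one probability space, each taking finitely many values. Given $P$, let $Y_1,\dots,Y_N$ be iid from $P$. Let $M$ be the law of $Y^n$, and let $M'\ge e^{-\delta}M$ be a distribution on $[k]^n$, where $\delta\ge0$. Put $D(u)=KL(u^{\otimes n},M')$ and assume $D(U)<\infty$. Then the score (3) satisfies*
$$\mathbb E\Big[H^2(U,P)+\langle\Psi_U-\Psi_P,\bar p_N\rangle\Big]\le\frac{4}{N-n}\Big[(N+n)\,\mathbb E\rho(P)+(N-n)\,\mathbb E\rho(U)+2\delta\Big].$$

*Proof.* Shuffle the sample by an independent uniform permutation. This changes neither $(P,U,\bar p_N)$ nor the law of $(P,Y^N)$. We may therefore assume that $(U,Y_i)$ has the same law for every $i$.

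Given $(P,U,Y^N)$, draw $C\sim U^{\otimes n}$ and put $Q=q(C)$. Define
$$h=\mathbb E\,\mathrm{Ent}(P),\qquad b=-\mathbb E\langle\psi_U,\bar p_N\rangle,\qquad\Delta=\mathbb E[D(U)-D(P)].$$
By (2), $\mathbb E[-\log Q(Y_i)]=b$ for every $i$.

*Step 1: information about the last $N-n$ points.* By data processing and the variational formula for mutual information,
$$I(C;Y^N)\le I(C;U)\le\mathbb ED(U).$$
Entropy is at most cross entropy, so $\mathrm{Ent}(Y^n\mid C)\le nb$. Moreover,
$$\mathrm{Ent}(Y^n)=nh+\mathbb E\,KL(P^{\otimes n},M)\ge nh+\mathbb ED(P)-\delta .$$
Thus $I(C;Y^n)\ge\mathbb ED(P)-n(b-h)-\delta$. With $i_j=I(C;Y_{j+1}\mid Y^j)$, the chain rule gives
$$\sum_{j=n}^{N-1}i_j=I(C;Y^N)-I(C;Y^n)\le n(b-h)+\Delta+\delta.\tag{6}$$

*Step 2: a path from $P$ to $U$.* Let $a_j$ be the conditional law of $Y_{j+1}$ given $Y^j$, and let $\tilde a_j$ be its conditional law given $(Y^j,C)$. Put $h_j=\mathrm{Ent}(Y_{j+1}\mid Y^j)$. Then
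$$\mathbb E\,KL(P,a_j)=h_j-h,\qquad\mathbb E\,KL(\tilde a_j,a_j)=i_j,$$
$$\mathbb E\,KL(\tilde a_j,Q)=b-(h_j-i_j),\qquad\mathbb E\,KL(U,Q)=\mathbb E\rho(U).$$
Apply the triangle inequality for $H$ along $P,a_j,\tilde a_j,Q,U$, followed by Cauchy-Schwarz and $H^2\le KL$. The terms $h_j$ cancel, leaving
$$\tfrac14\,\mathbb EH^2(U,P)\le b-h+2i_j+\mathbb E\rho(U).$$
Summing over $n\le j<N$ and using (6),
$$\frac{N-n}4\,\mathbb EH^2(U,P)\le(N+n)(b-h)+2\Delta+2\delta+(N-n)\,\mathbb E\rho(U).$$
Finally, (5) and $\mathbb E[\bar p_N\mid P]=P$ give
$$b-h=\mathbb E\rho(P)-\mathbb E\langle\psi_U-\psi_P,\bar p_N\rangle .$$
Substitute this and multiply by $4/(N-n)$. □

**Lemma A.2.** *If $\mathcal P$ is invariant under $G$, the infimum defining $\Gamma_N$ may be restricted to equivariant scores.*

*Proof.* The score $\Psi^g_u=g^{-1}\Psi_{gu}$ has $L_p(\Psi^g)=L_{gp}(\Psi)$. Its average over $g\in G$ is equivariant. By convexity, the average has no larger value of $\sup_pL_p$ than $\Psi$. □

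### A.2 Proof of Theorem 4.1

The bound $R_H(N)\le\Gamma_N$ follows from the remark after (1).

Fix $q$ and $\tau$. Let $\delta=\tau(N-n)/8$ and $B=n\log k-\log(1-e^{-\delta})$, and put $\ell=8Nr/(N-n)+\tau$. The set of penalties $\mathcal K=[0,B]^{\mathcal P}$ is convex and compact in the product topology. Write $L_p(D)$ for the value of $L_p$ at the score (3). It is a finite weighted sum of suprema of continuous affine functions of $D$. It is therefore convex and lower semicontinuous on $\mathcal K$.

Let $\mu$ be a finitely supported prior on $\mathcal P$, and let $P\sim\mu$. In Lemma A.1 take
$$M'=e^{-\delta}M+(1-e^{-\delta})\,\mathrm{Unif}([k]^n).$$
The resulting penalty $D_\mu$ belongs to $\mathcal K$. For each of the finitely many values of $(P,\bar p_N)$, choose $U\in\mathcal P$ to attain the supremum in (1) up to an arbitrarily small error. Since $\rho\le r$ on $\mathcal P$, the lemma gives
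$$\sum_p\mu(p)L_p(D_\mu)\le\ell.\tag{7}$$

Fix a finite set $\mathcal F\subseteq\mathcal P$. The function $\sum_{p\in\mathcal F}\mu(p)L_p(D)$ is linear in $\mu$, and is convex and lower semicontinuous in $D$ on a compact convex set. The minimax theorem of Sion (1958) therefore allows us to exchange the minimum over $D$ and the maximum over $\mu$. By (7), some $D\in\mathcal K$ has $L_p(D)\le\ell$ for all $p\in\mathcal F$.

The closed sets $\{D:L_p(D)\le\ell\}$ thus have the finite intersection property. By compactness, one penalty works for all $p\in\mathcal P$. Taking the infimum over $q$ and $\tau$ proves (4).

Now suppose $\mathcal P$ is an orbit and $q$ is equivariant. Take $\mu$ uniform, $M'=M$ and $\delta=0$. Then $D$ is finite and constant on $\mathcal P$, so it cancels from $\Psi_u-\Psi_p$. Since $\psi_{gu}=g\psi_u$, the value $L_p$ is the same for all $p$. Hence (7), now with $\tau=0$, bounds each $L_p$. □

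### A.3 Proof of Corollary 4.2

We use Lemma 5 of Birgé and Massart (1998): if $u(x)\le\kappa v(x)$ for all $x$, then $KL(u,v)\le(2+\log\kappa)H^2(u,v)$.

Mix a Hellinger minimax estimator with the uniform distribution at weight $\delta\in(0,1]$. By convexity, its squared Hellinger risk rises by at most $2\delta$. Therefore
$$R_{KL}(n)\le\big(2+\log(k/\delta)\big)\big(R_H(n)+2\delta\big).$$
Take $\delta=R_H(n)/2$, or let $\delta\to0$ if $R_H(n)=0$, and apply (4).

If $\mathcal P$ has ratio $\kappa$, instead replace the output of the minimax estimator by a nearly closest member of $\mathcal P$. This at most doubles its Hellinger error, up to an arbitrarily small term. Hence $R_{KL}(n)\le4(2+\log\kappa)R_H(n)$, and (4) applies again. □

### A.4 Proof of Theorem 4.3

For $f\in G$, the variable $\mathrm{Snap}(w,fy)$ has the same law as $f\,\mathrm{Snap}(w,y)$. The risk is therefore constant on the orbit, and we may take $p=p_0$.

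Let $z_t=y_t-g_t^{-1}y_t$. Since $g_t$ scores at least as well as the identity, $\langle w_t,z_t\rangle\le0$. Also $\|z_t\|_2^2\le2$. Thus $\|w_{t+1}\|_2^2\le\|w_t\|_2^2+2$, and
$$\Big\|\sum_{t=1}^Tz_t\Big\|_2=\|w_{T+1}\|_2\le\sqrt{2T}.\tag{8}$$

Fix $n<N$. Consider the posterior mean under the uniform prior on the orbit, defined to be uniform on samples of probability zero. It is equivariant and Bayes for KL loss. Its risk is constant, and hence equals $R_{KL}(n)$.

Let $q$ be its mixture with the uniform distribution at weight $\delta$, and put $\psi=\psi_{p_0}$. Then $q$ has risk $r\le R_{KL}(n)+2\delta$, and $\|\psi\|_2\le\sqrt k\log(k/\delta)$.

Let $\hat g=\mathrm{Snap}(w_{t^*},\bar p_N)$. For each $t$, the pairs $(w_t,\bar p_N)$ and $(w_t,y_t)$ have the same law. By (8),
$$\mathbb E\langle\psi_{p_0}-\psi_{\hat p},\bar p_N\rangle=\mathbb E\langle\psi,\bar p_N-\hat g^{-1}\bar p_N\rangle=\frac1T\,\mathbb E\Big\langle\psi,\sum_{t=1}^Tz_t\Big\rangle\le\|\psi\|_2\sqrt{2/T}\le\delta .$$
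Insert $u=\hat p$ in (1) and use the orbit case of Theorem 4.1. This gives
$$\mathbb EH^2(\hat p,p_0)\le\frac{8Nr+4(N+n)\delta}{N-n}\le\frac{8N}{N-n}\big(R_{KL}(n)+3\delta\big).\qquad□$$

### A.5 Proof of Theorem 4.4

The hypothesis implies that $U$ and $P$ have the same law. Apply Lemma A.1 with $M'=M$, $\delta=0$ and any strictly positive $q$. Then $\mathbb E\rho(U)=\mathbb E\rho(P)$, and
$$\mathbb E\langle\Psi_U-\Psi_P,\bar p_N\rangle=\mathbb E\Psi_U(Y_I)-\mathbb E\Psi_P(Y_1)=0.$$
Taking the infimum over $q$ completes the proof. □

## B LOWER BOUNDS

### B.1 Proof of Theorem 4.5(a)

The alphabet consists of four blocks $B_{ab}$, $a,b\in\{1,2\}$, each of size $m\ge8N$. The group is generated by all permutations within blocks, together with one swap that exchanges $B_{1b}$ and $B_{2b}$ for both values of $b$.

The *heavy* symbols of the template are all of $B_{11}$, together with $N$ symbols in each of $B_{21}$ and $B_{22}$. They have weight $2$, the other symbols have weight $1$, and we normalize by $5m+2N$. A candidate is specified by its *orientation* $a$, for which $B_{a1}$ is entirely heavy, and by the positions of its $2N$ other heavy symbols. Assume the true orientation is $1$. We take $N$ large and then $m$ large.

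*An accurate estimator exists.* With $n=\lfloor N/2\rfloor$ samples, choose whichever of $B_{11},B_{21}$ has the larger count. Output the distribution with weight $2$ on that block and weight $1$ elsewhere. The two block probabilities differ by $(m-N)/(5m+2N)\ge1/6$. By Hoeffding's inequality, the choice is wrong with probability at most $e^{-n/72}$.

The KL loss is at most $N/m$ when the choice is right, and at most $\log2$ otherwise. For large $m$ we get $R_{KL}(n)\le e^{-n/72}$, and (4) gives the stated bound on $\Gamma_N$.

*Every $F$ fails.* As $m\to\infty$, the $N$ samples are distinct with probability tending to one. The block counts $K_{11},K_{12},K_{21},K_{22}$ converge to a multinomial with probabilities $(2,1,1,1)/5$. When the samples are distinct, the criterion equals a constant plus
$$\omega\cdot\#\{i:Y_i\text{ is heavy under }u\},$$
where $\omega$ does not depend on the data. With orientation $a$, this count has minimum $K_{a1}$ and maximum $N-K_{a2}$. There are three cases.

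- If $\omega<0$, the wrong orientation wins when $K_{22}<K_{12}$. This has probability tending to $1/2$.
- If $\omega>0$, it wins when $K_{21}<K_{11}$. This has probability tending to $1$.
- If $\omega=0$, it is chosen with probability $1/2$.

A candidate with the wrong orientation has
$$H^2(u,p)\ge\frac{2(m-N)(\sqrt2-1)^2}{5m+2N},$$
which exceeds $0.068$ for large $m$. The risk is therefore at least $0.03$, uniformly in $F$. □

### B.2 Proof of Theorem 4.5(b)

The alphabet is the disjoint union of the *points* $[m]$ and the *strings* $\sigma\in\{\pm1\}^{\binom{[m]}2}$, whose coordinates are indexed by pairs of points. A candidate consists of a pair $e$, a set $J\subseteq[m]\setminus e$ of size $t$, and a sign $w$. It puts mass $\lambda/N$ on each point of $e$ and mass $1/(2N)$ on each point of $J$. Its remaining mass is uniform on $\{\sigma:\sigma_e=w\}$.

These candidates form an orbit of the group generated by permutations of $[m]$ and sign flips of string coordinates. Choose $\lambda\ge1$ with $4e^{-\lambda/A}\le\delta/2$. We then take $t$, $N=An$ and $m$ large, in that order.

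*An accurate estimator exists.* Call a pair *consistent* if its coordinate is constant over the sampled strings. Given $n$ samples, look for a unique consistent pair of observed points. If there is one, output the uniform distribution on the strings with the observed sign in that coordinate.

Both points of the true pair are observed with probability at least $1-2e^{-\lambda/A}$. With probability tending to one, at least $n/2$ samples are strings. In that case, the chance that another pair of observed points is consistent is at most $(t+2)^22^{1-n/2}$. The total mass of the points tends to zero. Hence $R_H(n)\le4e^{-\lambda/A}+o(1)\le\delta$, uniformly in $m$.

*A likely event.* Now take $N$ samples from the candidate $(e,J,w)$, and let $c(S)$ be the number that fall in a set $S$ of points. With probability at least $1-\delta$, the following all hold.

1. At most $t$ distinct points are observed.
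2. Some $a\in J$ has $c(\{a\})\ge c(e)$.
3. There are unobserved points $b,b',b''\notin e\cup J$ such that $\{a,b\}$ and $\{b',b''\}$ are consistent pairs.

Indeed, as $N\to\infty$ the counts on $e\cup J$ converge to independent Poisson variables. For large $t$, with high probability at least two points of $J$ are unobserved and the largest count in $J$ exceeds $c(e)$. This gives items 1 and 2. Given the counts, the pairs other than $e$ are consistent independently, each with probability at least $2^{-N}$. This gives item 3 for large $m$.

*Every equivariant score fails.* The stabilizer of a candidate $(e',J',w')$ has five orbits on the alphabet: $e'$, $J'$, the other points, and the two halves of the strings. An equivariant score therefore gives this candidate the total
$$\alpha\,c(e')+\beta\,c(J')+\zeta\cdot\#\{\text{sampled strings with }\sigma_{e'}=w'\},$$
for fixed reals $\alpha,\beta,\zeta$, plus a term that does not depend on the candidate.

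Write $x_+=\max(x,0)$. For a fixed $e'$, the total is at most
$$(\alpha-\beta_+)\,c(e')+\beta_+\,c([m])+\zeta_+\big(N-c([m])\big).$$
This bound is attained whenever $e'$ is consistent. To see this, note that by item 1 the set $J'$ can contain all observed points outside $e'$, or none of them. Likewise, $w'$ can agree with all sampled strings, or with none.

If $\alpha\ge\beta_+$, the pair $\{a,b\}$ thus does at least as well as $e$. Otherwise $\{b',b''\}$ does. In both cases some maximizer has a pair different from $e$.

Uniform distributions on half-cubes defined by different coordinates have $H^2=1$. This maximizer therefore has
$$H^2(u,p)\ge1-\frac{2\lambda+t/2}{N}\ge1-\delta .$$
The supremum in (1) is at least $1-\delta$ on this event, and it is always nonnegative. Lemma A.2 now gives $\Gamma_N\ge(1-\delta)^2$. □

### B.3 Proof of Theorem 4.5(c)

On the alphabet $[d]\times\{\pm1\}^m$, define
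$$p_{j,w}(i,\sigma)=\frac{1+\gamma w_i\sigma_j}{d\,2^m},\qquad j\in[m],\quad w\in\{\pm1\}^d.$$
These distributions form an orbit. The group is generated by permutations of $[d]$, permutations of $[m]$, and flips of one coordinate of $\sigma$ for one value of $i$. Candidates with different $j$ have $H^2=1-\sqrt{1-\gamma^2}\ge\gamma^2/2$.

For a sample $(i_t,\sigma^t)_{t\le\nu}$ of size $\nu$, put
$$X_{il}=\sqrt{d/\nu}\sum_{t:\,i_t=i}\sigma^t_l,\qquad S(l,v)=\frac1d\sum_iv_iX_{il}.$$
The stabilizer of $p_{j,w}$ is transitive on each of the two level sets of $p_{j,w}$. So an equivariant score gives $p_{l,v}$ the value $\lambda S(l,v)$ plus a constant, for some real $\lambda$. Under $p_{j,w}$ we have $\mathbb ES(j,w)=\gamma\sqrt{\nu/d}$.

*Choice of parameters.* Let $Z$ be standard normal, with upper tail $\bar\Phi$. Since $4\,\mathbb E(Z-1)_+>1/4$, there is $z\ge1$ with $\epsilon z=4\,\mathbb E(Z-z)_+$. Then
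$$\mathbb E|z+Z|=z+2\,\mathbb E(Z-z)_+=z(1+\epsilon/2).$$
Choose $a$ and $a'$ with $z\sqrt{1+\epsilon}<a<a'<z(1+\epsilon/2)$.

The Cramér rate function of $|Z|$ is finite and strictly increasing above $\mathbb E|Z|$. Take $\alpha$ strictly between its values at $a$ and $a'$, and set $m=\lceil e^{\alpha d}\rceil$. Let $W$ be the maximum of $m-1$ independent averages of $d$ copies of $|Z|$. By Cramér's theorem, $\mathbb P(a<W<a')\to1$ as $d\to\infty$.

Fix $d$ so large that $\mathbb EW>z\sqrt{1+\epsilon}$, and so that an independent average of $d$ copies of $|z+Z|$ exceeds $W$ with probability greater than $1-\bar\Phi(z)$.

Finally, set $\gamma=z\sqrt{d/n}$ and $N=\lceil(1+\epsilon)n\rceil$, and let $n\to\infty$. For $\nu=n$ and $\nu=N$, the central limit theorem shows that the $X_{il}$ converge to independent normal variables of variance one. The limits are centered for $l\ne j$. For $\nu=n$, the limit of $X_{ij}$ has mean $zw_i$.

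*Lower bound on $\Gamma_N$.* Take $\nu=N$. By Fatou's lemma, for large $n$,
$$\mathbb E\max_{l\ne j,\,v}S(l,v)\ge\mathbb ES(j,w).$$
If $\lambda\ge0$, insert this maximizing candidate in (1). If $\lambda<0$, insert any fixed candidate with $l\ne j$, for which $\mathbb ES(l,v)=0$. In both cases the expected score difference is nonnegative. By Lemma A.2, $\Gamma_N\ge\gamma^2/2$.

*Upper bound on $R_{KL}(n)$.* Take $\nu=n$. Choose $l$ to maximize $\sum_i|X_{il}|$, set $v_i=\mathrm{sign}(X_{il})$, and output $p_{l,v}$. Put
$$K=\gamma\log\frac{1+\gamma}{1-\gamma}=(2+o(1))\gamma^2.$$
If $l\ne j$, the KL loss is $K/2$. If $l=j$, it is $K$ times the fraction of incorrect signs. For large $n$ the risk is therefore at most
$$K\big(2\bar\Phi(z)+o(1)\big)\le5\gamma^2\bar\Phi(z).$$
Also $R_{KL}(n)>0$, because distinct candidates have the same support. Hence $\Gamma_N/R_{KL}(n)\ge1/(10\bar\Phi(z))$.

It remains to bound $\bar\Phi(z)$. For $z\ge1$, the Gaussian tail bounds give an absolute constant $c'>0$ with
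$$\mathbb E(Z-z)_+\ge\frac{\bar\Phi(z+1/z)}{z}\ge\frac{c'\,\bar\Phi(z)}{z}.$$
Thus $\bar\Phi(z)\le\epsilon z^2/(4c')$. Moreover $\epsilon\le4\,\mathbb E(Z-z)_+\le2e^{-z^2/2}$, so $z^2\le2\log(2/\epsilon)$. Together these give $\bar\Phi(z)=O(\epsilon\log(1/\epsilon))$, which proves the claim. □
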